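# The Oracle Complexity of Lagrangian Relaxation: A Nearly Quadratic Lower Bound for 0–1 Problems with Additive Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The LARAC algorithm and column generation solve the relaxation of a constrained combinatorial problem using only an oracle for the unconstrained problem. We study how many oracle calls any such method needs, allowing randomization, unlimited computation and arbitrary linear queries. For $m$ elements, $k$ additive constraints with polynomially bounded integer coefficients, and $\ell$-bit costs, we prove a lower bound of $\Omega(k\ell/\log m)$ calls. It holds for $k\le m/(C\log^2m)$ and $C\log m\le \ell\le m$, where $C$ is an absolute constant. It is tight within a factor $O(\log m)$ when also $\ell\ge k\log m$. The same construction shows that deciding whether the center of the cube lies in a 0–1 polytope in $\mathbb R^m$ requires $\Omega(m^2/\log^3m)$ calls to a linear optimization oracle, while $O(m^2\log m)$ calls suffice. The main tool is a subset-sum encoding under which a linear query is little more powerful than a Lagrangian one.

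**Keywords:** Lagrangian relaxation, constrained combinatorial optimization, oracle complexity, 0–1 polytopes, lower bounds.

## I. Introduction

Many tractable combinatorial problems become hard when additive constraints are imposed. The standard remedy is to move these constraints into the objective and solve the original problem repeatedly with aggregated costs. For the constrained shortest path problem this gives the LARAC algorithm of Handler and Zang [8] and Jüttner et al. [11]. Blokh and Gutin [2] considered an arbitrary family of solutions under the name MCRT. Xiao, Thulasiraman, Xue and Jüttner [19] showed that these algorithms coincide and that their theory uses no property of paths. They also extended the optimality condition to the problem MCRT($k$) with $k$ constraints. Their fastest strongly polynomial algorithm, however, uses parametric search [14] inside a shortest path routine, and they give it only for paths. This raises the question of the price of full generality: how many calls are needed when the unconstrained solver is a black box?

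Several upper bounds are known. Jüttner [10] proved that LARAC is strongly polynomial for every family. For the related fractional problem on $m$ elements, Dadush et al. [5] obtained $O(m\log m)$ calls. With $k$ constraints, cutting plane methods use $O(k)$ calls per bit of accuracy [4]. Methods of this kind also give the reduction from membership to optimization of Grötschel, Lovász and Schrijver [7].

Lower bounds are of two kinds. Those of Klein and Young [12] and Lan [13] count the solutions that a good convex combination must contain. By Carathéodory's theorem, such an argument cannot give more than $k+1$ for our problem. Nemirovski and Yudin [15] proved that order $k$ calls per bit are necessary for general convex functions on a box, and Braun, Guzmán and Pokutta [3] gave a distributional proof by string guessing. Applied to a Lagrangian dual, these results concern algorithms that query only aggregated costs. A combinatorial solver accepts any weights. An algorithm can therefore force or forbid elements, and every 0–1 solution is the unique optimum for a whole orthant of queries.

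We show that this freedom saves at most a logarithmic factor over a wide range of parameters. In particular, the membership problem for 0–1 polytopes needs a nearly quadratic number of optimization calls. We know of no earlier superlinear lower bound for it.

The outer argument is a string guessing game in the spirit of [3] and [15]. The new ingredient is the transfer of this game to 0–1 families with unrestricted queries. Each point of the game is represented by random solutions of a subset-sum system, as in coset coding [16]. We prove that the lower tails of a linear function on two such solution sets agree within a polynomial factor, after a Lagrangian correction and down to exponentially small probabilities. The proof combines the duplicate variable device of statistical mechanics [6] with Fourier estimates of the kind used by Hoberg and Rothvoss [9].

The paper is organized as follows. Section II defines the model, states the lower bounds and gives upper bounds for comparison. Section III constructs the encoding, and Sections IV and V analyze it. Section VI builds the hard families. Section VII summarizes the results.

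## II. The RELAX-MCRT($k$) Problem and the Main Results

Let $S\subseteq\{0,1\}^m$ be a nonempty family of solutions. We are given a cost vector $c$, delay vectors $d_1,\dots,d_k$ and bounds $r_1,\dots,r_k$.

**RELAX-MCRT($k$):** Minimize $c\cdot x$ subject to $x\in\operatorname{conv}S$ and $d_i\cdot x\le r_i$ for $i=1,\dots,k$.

We consider feasible instances only. By duality, the optimum is the maximum over $\Lambda=(\lambda_1,\dots,\lambda_k)\ge0$ of

$$L(\Lambda)=\min_{x\in S}\Big\{c\cdot x+\sum_i\lambda_i(d_i\cdot x-r_i)\Big\}.\tag{1}$$

**The oracle:** The algorithm knows the numerical data but not $S$. A call submits any $w\in\mathbb R^m$ and receives a point of $S$ minimizing $w\cdot x$, with ties broken lexicographically. We count only calls, in the worst case. A randomized algorithm must succeed with probability at least $2/3$ on every instance. Logarithms are natural.

**Theorem 1:** There is an absolute constant $C$ with the following property. Let $m\ge C$, $1\le k\le m/(C\log^2m)$ and $C\log m\le\ell\le m$. Then there are positive integer costs at most $2^\ell$, positive integer delays at most $m^5$, integer bounds and an integer $v$ such that every randomized algorithm distinguishing the families with optimum at most $v$ from those with optimum at least $v+1$ needs at least $k\ell/(C\log m)$ calls.

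**Theorem 2:** Every randomized algorithm that decides whether $(\frac12,\dots,\frac12)\in\operatorname{conv}S$ needs $\Omega(m^2/\log^3m)$ calls. The same bound holds for writing this point as a convex combination of members of $S$, given that this is possible.

These theorems are proved in Section VI. The following upper bounds use standard methods [1], [4].

**Theorem 3:** Let $k\le m$.

a) For integer data with costs in $[0,2^\ell]$ and delays in $[0,m^5]$, the optimum can be found with $O(k(\ell+k\log m))$ calls.

b) For arbitrary real data, $O(k^2m)$ calls suffice.

c) The decision problem of Theorem 2 can be solved with $O(m^2\log m)$ calls.

***Proof***: One call gives the value and a supergradient of $L$. Writing (1) as a linear program in $k+1$ variables, we see that the maximum is attained at a vertex defined by $k+1$ of at most $2^m+k$ known hyperplanes.

a) We may assume $0\le r_i\le m^6$. By Cramer's rule, the vertex has numerators and denominators at most $2^b$, where $b=O(\ell+k\log m)$. For a concave function bounded in absolute value by $M$ on a convex body in $\mathbb R^k$, the center of gravity method has error at most $2M(1-1/e)^{t/k}$ after $t$ calls [4, Theorem 2.1]. On $[0,2^b]^k$, it reaches error below $2^{-2b-1}$ in $O(kb)$ calls. This determines the optimum.

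b) Start with the $\Lambda$-coordinates of all the $2^{O(km)}$ possible vertices with $\Lambda\ge0$. Query a centerpoint $\Lambda$ of the remaining candidates, that is, a point such that every closed halfspace containing it holds at least a fraction $1/(k+1)$ of them. If $s$ is the supergradient, discard all candidates $\Lambda'$ with $s\cdot(\Lambda'-\Lambda)\le0$. None of them is better than $\Lambda$. After $O(k^2m)$ calls no candidate remains, so the best queried point is optimal.

c) Consider the minimum of $\max_{x\in S}y\cdot(2x-\mathbf 1)$ over $y\in[-1,1]^m$. It is $0$ if the center lies in $\operatorname{conv}S$. Otherwise it is at most $-1/m!$, by Cramer's rule. Apply the center of gravity method. ■

## III. An Encoding That Makes Queries Lagrangian

In Sections III–V, $\varepsilon>0$ is a small absolute constant. It is chosen after the other constants, which do not depend on it, and $n$ is sufficiently large. Let $K\ge1$ and $R_1,\dots,R_K$ be integers with

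$$K\le\frac{\varepsilon n}{\log^2n},\qquad R_i\ge n^5,\qquad\prod_iR_i\le e^{\varepsilon n}.\tag{2}$$

Define the lattice $\Gamma=\prod_iR_i^{-1}\mathbb Z$ and the box $\mathbb T=\prod_i[-\pi R_i,\pi R_i]$. For $y\in\Gamma$, the average of $e^{\mathrm i\alpha\cdot y}$ over $\alpha\in\mathbb T$ is $1$ if $y=0$ and is $0$ otherwise. The symbol $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm.

We shall choose a matrix $A$ with columns $a_1,\dots,a_n\in\Gamma\cap[-1,1]^K$ such that $b=\frac12\sum_ea_e\in\Gamma$. Call $g\in\Gamma$ *short* if $\|g\|\le1$. Let

$$X_g=\{x\in\{0,1\}^n:Ax=b+g\},$$

and let $P_g$ be the uniform distribution on $X_g$.

**Theorem 4:** There is an absolute positive integer $C_1$ such that, under (2), the matrix $A$ can be chosen as follows. The set $X_g$ is nonempty for every short $g$. For every $w\in\mathbb R^n$ outside a finite union of proper subspaces, there is $\lambda\in\mathbb R^K$ such that for all short $g,g'$ and all real $\tau$,

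$$P_g(w\cdot x\le\tau+\lambda\cdot g)\le n^{C_1}P_{g'}(w\cdot x\le\tau+\lambda\cdot g')+e^{-\varepsilon n}.\tag{3}$$

We first choose $A$. Write $A_V$ for the submatrix with columns in $V$. Let $\mathcal N=\mathbb T\cap n^{-2}\mathbb Z^K$. By (2), $|\mathcal N|\le e^{2\varepsilon n}$. Moving $\alpha\in\mathbb T$ to a nearest point of $\mathcal N$ changes each $\alpha\cdot a_e$ by at most $1/n$.

**Claim 1:** There are absolute constants $C_0\ge1$ and $\gamma_0>0$, and a matrix $A$ with $b\in\Gamma$, such that

$$\|A\|^2\le C_0n,\qquad\|A_V\|^2\le C_0(K+|V|\log n)\quad\text{for all }V,\tag{4}$$

$$\sum_e\big(1-\cos(\alpha\cdot a_e)\big)\ge\big(\gamma_0\min\{1,\|\alpha\|^2\}-\varepsilon^{1/3}\big)n\quad\text{for all }\alpha\in\mathbb T.\tag{5}$$

***Proof***: Choose the columns independently and uniformly from $\Gamma\cap[-1,1]^K$. The condition $b\in\Gamma$ is one parity condition in each row, and it holds with probability at least $3^{-K}$.

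A $K\times j$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt K+\sqrt j+t)$ with probability at least $1-2e^{-t^2}$ [18, Theorem 4.4.5]. Take $t^2=3K+2|V|\log n$ for each nonempty $V$, and $t^2=n$ for $A$. Then (4) fails with probability at most $e^{-3K}+2e^{-n}$.

Consider the characteristic function of the $i$th entry of a column. For $|\alpha_i|\le2$ it lies in $[-\frac12,1-\alpha_i^2/9]$, by Taylor's formula. For $2\le|\alpha_i|\le\pi R_i$, summing the geometric series bounds its modulus by $\pi/(2|\alpha_i|)\le\pi/4$. Hence $E(1-\cos(\alpha\cdot a_e))\ge\gamma_0\min\{1,\|\alpha\|^2\}$. By Hoeffding's inequality on $\mathcal N$, (5) fails with probability at most $\exp(2\varepsilon n-\varepsilon^{2/3}n/8)\le e^{-\varepsilon n}$.

The failure probabilities sum to less than $3^{-K}$. ■

Fix this matrix. Call $w$ *reduced* if $\|w+A^{\mathsf T}\alpha\|_1\ge\|w\|_1$ for all $\alpha$. Given a reduced $w$ and constants $\gamma,\delta$, call $J\subseteq[n]$ *good* if it satisfies two conditions.

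**(G1)** For all $\alpha\ne0$ and all real $\beta$, at least $\delta n/8$ indices $e\in J$ satisfy $\gamma\|\alpha\|\le|\alpha\cdot a_e|\le\|\alpha\|/\gamma$ and $\beta w_e(\alpha\cdot a_e)\ge0$.

**(G2)** For all $\alpha\in\mathbb T$ with $\|\alpha\|\ge\gamma$, at least $\delta n/8$ indices $e\in J$ satisfy $\operatorname{dist}(\alpha\cdot a_e,2\pi\mathbb Z)\ge2\delta$.

**Claim 2:** There are absolute constants $\gamma,\delta\in(0,1)$ such that the following holds for every reduced $w$, with $\kappa=\delta/20$. The set $[n]$ is good. If $U\subseteq[n]$ and $|U|\ge n-\delta n/2$, then a uniformly random subset of $U$ is good with probability at least $1-e^{-\kappa n}$.

***Proof***: Let $\alpha\in\mathcal N$ with $\frac12\le\|\alpha\|\le2$. Since $1-\cos t\le|t|$, (5) gives $\sum_e|\alpha\cdot a_e|\ge\gamma_0n/5$. The right derivative of $\|w+tA^{\mathsf T}\alpha\|_1$ at $t=0$ is nonnegative. So the indices with $w_e(\alpha\cdot a_e)\ge0$ carry at least half of this sum. The terms below $2\gamma$ contribute at most $2\gamma n$. By (4), the terms above $1/(2\gamma)$ contribute at most $8\gamma C_0n$. For a small constant $\gamma$, the set

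$$W_\alpha=\{e:w_e(\alpha\cdot a_e)\ge0,\ \ 2\gamma\le|\alpha\cdot a_e|\le1/(2\gamma)\}$$

therefore has at least $\gamma\gamma_0n/10$ elements.

Next let $\alpha\in\mathcal N$ with $\|\alpha\|\ge\gamma/2$. The sum in (5) is at least $\gamma_0\gamma^2n/5$. So the set

$$W'_\alpha=\{e:\operatorname{dist}(\alpha\cdot a_e,2\pi\mathbb Z)\ge3\delta\}$$

has at least $(\gamma_0\gamma^2/5-3\delta)n/2$ elements. Choose $\delta$ so small that all these sets have at least $\delta n$ elements.

Any $J$ meeting each of them in at least $\delta n/8$ indices is good. For (G1), use a grid point nearest to $\pm\alpha/\|\alpha\|$, with the sign of $\beta$. For (G2), use a grid point nearest to $\alpha$. Each set has at least $\delta n/2$ elements in $U$. By Hoeffding's inequality, a random subset of $U$ fails with probability at most $2e^{2\varepsilon n}e^{-\delta n/16}\le e^{-\kappa n}$. ■

## IV. A Local Estimate for Symmetric Sums

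Put $\sigma^2=200\delta^{-2}\log n$. For $J\subseteq[n]$ and $v\in\sum_{e\in J}a_e+2\Gamma$, define

$$I_J(v)=2^{-|J|}\sum_{s\in\{\pm1\}^J:\ A_Js=v}\exp\Big(-\frac{(w\cdot s)^2}{4\sigma^2}\Big).$$

We show that $I_J$ is nearly the Fourier transform of a concentrated positive measure. This takes the place of a Gaussian approximation and remains valid when $K$ is nearly linear in $n$.

**Claim 3:** Let $w$ be reduced, let $J$ be good, and suppose that $|w_e|\le1$ on $J$. Then there are a number $M_J\ge2e^{-2\varepsilon n}$ and a distribution of $\alpha\in\mathbb R^K$, with expectation $E_J$, such that $E_J(\alpha\cdot u)^2=O(\|u\|^2/n)$ for all $u$ and, uniformly in $v$,

$$I_J(v)=M_J\big(E_J\cos(\alpha\cdot v/2)+O(n^{-40})\big).\tag{6}$$

***Proof***: Let $\theta_e=(\alpha\cdot a_e+\beta w_e)/2$ and $\varphi=\prod_{e\in J}\cos\theta_e$. For each real $\beta$, Fourier inversion gives

$$2^{-|J|}\sum_{s:\ A_Js=v}\cos(\beta\, w\cdot s/2)=\frac1{|\mathbb T|}\int_{\mathbb T}\varphi\,\cos(\alpha\cdot v/2)\,d\alpha.\tag{7}$$

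Let $\beta$ be a centered Gaussian variable with variance $2/\sigma^2$. Then the expectation of (7) is $I_J(v)$. Also, $\Pr(|\beta|>\delta)\le2n^{-50}$ and $\Pr(|\beta|\le1/n)\ge1/n$.

**a) The positive measure.** Let $\cos_+t$ equal $\cos t$ on $[-\pi/2,\pi/2]$ and $0$ elsewhere. For $J'\subseteq J$ with $|J\setminus J'|\le K$, put

$$\psi_{J'}=\prod_{e\in J'}\cos_+\theta_e,\qquad M_{J'}=\frac1{|\mathbb T|}\int_{\mathbb R^K}E_\beta\,\psi_{J'}\,d\alpha.$$

Let $E_{J'}$ refer to the probability density of $(\alpha,\beta)$ proportional to $\psi_{J'}e^{-\sigma^2\beta^2/4}$.

By (G1), $\sum_{e\in J'}\theta_e^2\ge\gamma_1n\|\alpha\|^2$, where $\gamma_1=\delta\gamma^2/64$. The function $e^{t^2/2}\cos_+t$ is even and log-concave. So this density is the Gaussian $\exp(-\gamma_1n\|\alpha\|^2/2-\sigma^2\beta^2/4)$ times an even log-concave function. The convolution of these two factors is even and log-concave [17], and hence is largest at the origin. Completing the square therefore gives

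$$E_{J'}\,e^{\alpha\cdot u+\beta t}\le\exp\Big(\frac{\|u\|^2}{2\gamma_1n}+\frac{t^2}{\sigma^2}\Big).\tag{8}$$

This implies the asserted second moment bound. It also gives $E_{J'}\cos_+\theta_e\ge1-\frac12E_{J'}\theta_e^2\ge\frac12$ for $e\in J$. Restoring the missing factors one at a time, we obtain

$$M_{J\setminus V}\le2^{|V|}M_J\qquad(V\subseteq J,\ |V|\le K).\tag{9}$$

We have $\psi_J\ge\frac12$ when $\|\alpha\|_\infty\le n^{-2}$ and $|\beta|\le1/n$. Hence

$$|\mathbb T|\,M_J\ge n^{-2K-1}.\tag{10}$$

Together with (2), this gives $M_J\ge2e^{-2\varepsilon n}$.

**b) The range $|\beta|\le\delta$.** We prove that

$$\frac1{|\mathbb T|}\int_{\mathbb T}E_\beta\big[\,|\varphi-\psi_J|\,\mathbf 1_{|\beta|\le\delta}\big]\,d\alpha=O(n^{-40})M_J.\tag{11}$$

Note that $|\varphi-\psi_J|\le|\varphi|$. Put $t_0=(2C_0\log n)^{-1/2}$ and consider three regions.

1) $\|\alpha\|\le t_0$. Let $V=\{e\in J:|\theta_e|>\pi/2\}$. If $V$ is empty, then $\varphi=\psi_J$. Otherwise $|\varphi|\le\psi_{J\setminus V}$, and $|\alpha\cdot a_e|\ge1$ on $V$. By (4),

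$$|V|\le\|A_V\|^2t_0^2\le\frac{K}{2\log n}+\frac{|V|}2.$$

Thus $|V|\le K/\log n$ and $\|A_V\|^2\le2C_0K$. For one of the $2^{|V|}$ signed sums $u=\sum_{e\in V}\pm a_e$ we have $\alpha\cdot u\ge|V|$, and each such sum has $\|u\|^2\le2C_0K|V|$. Apply (8) with $J'=J\setminus V$, then (9), and sum over $V$ and the signs. The region contributes at most

$$M_J\sum_{j\ge1}\big(4n\,e^{-\gamma_1n/(4C_0K)}\big)^j=O(n^{-40})M_J.$$

2) $t_0<\|\alpha\|\le\gamma$. By (G1), at least $\delta n/8$ indices satisfy $\gamma t_0/2\le|\theta_e|\le1$. Thus $|\varphi|\le e^{-\Omega(n/\log n)}$. The region has volume at most $2^K$, and $K\log n\le\varepsilon n/\log n$. By (10), its contribution is $O(n^{-40})M_J$.

3) $\|\alpha\|>\gamma$. By (G2), at least $\delta n/8$ factors of $\varphi$ have modulus at most $\cos(\delta/2)$. Thus $|\varphi|\le e^{-\Omega(n)}\le n^{-40}M_J$.

This proves (11).

**c) The remaining range.** Let $p=2^{-|J|}|\{s:A_Js=v\}|$. The left side of (7) is always at most $p$ in absolute value, and it is at least $p/2$ when $|\beta|\le1/n$. Averaging over the latter range and using (11) gives $p\le4nM_J$. So the range $|\beta|>\delta$ contributes at most $8n^{-49}M_J$ to $I_J(v)$.

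Finally, by (8), the distribution defining $E_J$ has mass $O(n^{-50})$ outside $\mathbb T\times[-\delta,\delta]$. Combining these bounds with (11) proves (6). ■

Apply Claim 3 with $w=0$ and $J=[n]$. For short $g$ it gives

$$2^{-n}|X_g|=I_{[n]}(2g)=(1+O(1/n))M_{[n]}\ge e^{-2\varepsilon n}.\tag{12}$$

In particular, these sets are nonempty and their sizes agree within a factor $2$.

## V. Comparison of Lower Tails: Proof of Theorem 4

Given $w$, choose $\lambda$ minimizing $\|w-A^{\mathsf T}\lambda\|_1$. The difference $w-A^{\mathsf T}\lambda$ is reduced. On $X_g$, passing to this difference subtracts the constant $\lambda\cdot(b+g)$ from the objective. It therefore suffices to prove (3) for reduced $w$ with $\lambda=0$.

Let $H$ consist of $\lfloor\delta n/2\rfloor$ indices with largest $|w_e|$, and let $U=[n]\setminus H$. Outside a finite union of proper subspaces of the original queries, all the weights in $H$ are nonzero. After scaling,

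$$|w_e|\ge1\ \text{ on }H,\qquad|w_e|\le1\ \text{ on }U.$$

We use $U$ to move between the sets $X_g$, and $H$ to pay for the move. For real $t$ and $y\in\Gamma$, define

$$Z_t(y)=2^{-|U|}\sum_{x\in\{0,1\}^U:\ A_Ux=y}\exp\Big(-\frac{(w\cdot x-t)^2}{2\sigma^2}\Big).$$

In Claims 4 and 5, $t$ is fixed and $f=\log Z_t\le0$. The constants do not depend on $t$.

**Claim 4:** Let $y,u,v\in\Gamma$ with $\|u\|,\|v\|\le2\sqrt K$. If $f(y+u)+f(y+v)\ge-\kappa n/2$, then

$$|f(y+u+v)-f(y+u)-f(y+v)+f(y)|\le O(\|u\|\|v\|/n)+n^{-39}.\tag{13}$$

***Proof***: Expand $Z_t(y_1)Z_t(y_2)$ as a sum over pairs $(x,x')$, and group the pairs by $z=x+x'$. Let $J(z)=\{e:z_e=1\}$. The difference $x-x'$ ranges over the sign vectors on $J(z)$, so

$$Z_t(y_1)Z_t(y_2)=\sum_{z:\ A_Uz=y_1+y_2}4^{-|U|}\,2^{|J(z)|}\,e^{-(w\cdot z/2-t)^2/\sigma^2}\,I_{J(z)}(y_1-y_2).\tag{14}$$

For a uniformly random pair, $J(z)$ is a uniformly random subset of $U$. By Claim 2, the terms for which it is not good total at most $e^{-\kappa n}$.

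The products $Z_t(y+u)Z_t(y+v)$ and $Z_t(y+u+v)Z_t(y)$ involve the same vectors $z$ with the same coefficients. Let $W$ be the sum of the good terms in (14), with $I_J$ replaced by $M_J$. By Claim 3 and $K=o(n)$, each product equals $(1+o(1))W+O(e^{-\kappa n})$. Furthermore,

$$\Big|E_J\Big[\cos\frac{\alpha\cdot(u-v)}2-\cos\frac{\alpha\cdot(u+v)}2\Big]\Big|\le\tfrac12E_J|(\alpha\cdot u)(\alpha\cdot v)|=O(\|u\|\|v\|/n).$$

So the products differ by at most $W\cdot O(\|u\|\|v\|/n+n^{-40})+e^{-\kappa n}$. The first product is at least $e^{-\kappa n/2}$. Dividing by it and taking logarithms gives (13). ■

**Claim 5:** Suppose that $f(y)\ge-\kappa n/8$, and put $\Delta(u)=f(y+u)-f(y)$. For $u,v\in\Gamma$ of norm at most $2\sqrt K$,

a) $|\Delta(u)|\le O(\|u\|)+n^{-10}$;

b) $|\Delta(u+v)-\Delta(u)-\Delta(v)|\le O(\|u\|\|v\|/n)+n^{-39}$.

Moreover,

c) $\sum_e\big(|\Delta(a_e)|+|\Delta(-a_e)|\big)=O(n)$.

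***Proof***: a) By Claim 4, the second difference of $f$ with step $u$ has modulus at most $\eta=O(\|u\|^2/n)+n^{-39}$ at every point where $f\ge f(y)$. Suppose that $\Delta(u)>0$. Along $y,y+u,y+2u,\dots$, the increments of $f$ then fall by at most $\eta$ per step for as long as they are positive. So $f$ rises by at least $\Delta(u)^2/(2\eta)$. Since $f\le0$, we obtain $\Delta(u)\le\sqrt{\eta n}$. The same holds for $-u$. Finally, $\Delta(u)\ge-\Delta(-u)-\eta$, so $|\Delta(u)|\le2\sqrt{\eta n}$.

b) By a), the hypothesis of Claim 4 holds.

c) Put $q=n^3$. Round each coordinate of $a_e/q$ toward zero to obtain $v_e\in\Gamma$. Then $\|v_e\|\le\sqrt K/q$, and $\|a_e-qv_e\|\le1/n$ by (2). Applying b) $q$ times, and a) to the remainder, gives

$$\Delta(\pm a_e)=\pm q\Delta(v_e)+O(1).$$

Let $s_e\in\{\pm1\}$ be the sign of $\Delta(v_e)$. All partial sums of the vectors $s_ev_e$ have norm at most $n\sqrt K/q$. Thus b) gives

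$$\sum_e|\Delta(v_e)|=\Delta\Big(\sum_es_ev_e\Big)+O(nK/q^2).$$

By (4), $\|\sum_es_ev_e\|\le(\|As\|+1)/q=O(n/q)$. By a), the right side above is $O(n/q)$. Multiplying by $q$ proves c). ■

Let $\zeta$ be a centered Gaussian variable with variance $\sigma^2$. Define the sharp and the smoothed tails

$$N_g(\tau)=2^{-n}|\{x\in X_g:w\cdot x\le\tau\}|,\qquad\Phi_g(\tau)=2^{-n}\sum_{x\in X_g}\Pr(w\cdot x+\zeta\le\tau).$$

**Claim 6:** There is an absolute constant $C_2\ge2$ such that, for all short $g,g'$ and all $\tau$,

$$\Phi_g(\tau)\le C_2\Phi_{g'}(\tau-1)+e^{-\kappa n/10}.\tag{15}$$

***Proof***: Conditioning on the coordinates in $H$ gives

$$\Phi_g(\tau)=2^{-|H|}\sum_{h\in\{0,1\}^H}\int_{-\infty}^{\tau-w\cdot h}Z_t(b+g-A_Hh)\,\frac{dt}{\sigma\sqrt{2\pi}}.\tag{16}$$

Let $h^e$ be $h$ with coordinate $e$ flipped. Call $e$ *improving* if $w\cdot h^e<w\cdot h$. In that case $w\cdot h^e\le w\cdot h-1$. Remove three parts of (16):

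1) The vectors $h$ with fewer than $|H|/4$ improving indices. They contribute at most $e^{-|H|/8}$.

2) The range $|t|>2n$. It contributes at most $2e^{-n^2/(2\sigma^2)}$, because $|w\cdot x|\le n$ for $x\in\{0,1\}^U$.

3) The remaining pairs $(h,t)$ with $Z_t(b+g-A_Hh)<e^{-\kappa n/8}$. They contribute at most $4ne^{-\kappa n/8}$.

The total removed is at most $e^{-\kappa n/10}$.

For any other pair, apply Claim 5 at $y=b+g-A_Hh$. By c), all but at most $|H|/8$ indices have $|\Delta(\pm a_e)|=O(1)$. For these indices, a) and b) give $|\Delta(g'-g\pm a_e)|=O(1)$. At least $|H|/8$ of them are improving. Hence

$$Z_t(b+g-A_Hh)\le\frac{O(1)}{|H|}\sum_{e\text{ improving}}Z_t(b+g'-A_Hh^e).$$

In each term, $t\le\tau-w\cdot h$ implies $t\le\tau-1-w\cdot h^e$. Each vector in $\{0,1\}^H$ arises as $h^e$ at most $|H|$ times. Summing and integrating proves (15). ■

***Proof of Theorem 4***: Let $r=\lceil4\sigma^2\log C_2\rceil=O(\log n)$. Applying (15) $r$ times with both vectors equal to $g'$ gives

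$$\Phi_{g'}(\tau)\le C_2^r\big(\Phi_{g'}(\tau-r)+e^{-\kappa n/10}\big).$$

For $s\ge0$ we have $\Pr(\zeta\le-s-r)\le e^{-r^2/(2\sigma^2)}\Pr(\zeta\le-s)$. Separating the points with $w\cdot x\le\tau$ from the others yields

$$\Phi_{g'}(\tau-r)\le N_{g'}(\tau)+e^{-r^2/(2\sigma^2)}\Phi_{g'}(\tau).$$

Since $C_2^re^{-r^2/(2\sigma^2)}\le\frac12$, it follows that $\Phi_{g'}(\tau)\le2C_2^r(N_{g'}(\tau)+e^{-\kappa n/10})$. Also $N_g(\tau)\le2\Phi_g(\tau)$. One more application of (15) gives

$$N_g(\tau)\le n^{O(1)}\big(N_{g'}(\tau)+e^{-\kappa n/10}\big).$$

Divide by $2^{-n}|X_g|$ and use (12). For small $\varepsilon$ this is (3). ■

## VI. The Hard Families

Let $K=k+1\le\varepsilon n/\log^2n$ with $k\ge1$, and number the rows $0,\dots,k$. Let $D$ be an integer with $1\le D\le\varepsilon'n/\log n$, where $\varepsilon'>0$ is a sufficiently small absolute constant. Set

$$G=n^4,\quad B=16GD,\quad N=n^{C_1+8},\quad R_0=n^5B^{D+1},\quad R_1=\dots=R_k=n^5.$$

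Then (2) holds and $N^D\le e^{\varepsilon n/2}$. Take $A$ from Theorem 4. We identify $g\in\Gamma$ with the integer vector $p=(R_ig_i)_i$, and call $p$ the *profile* of the points of $X_g$.

**The construction:** Choose independent uniform digits $\xi_{i,j}\in\{0,\dots,G-1\}$ for $1\le i\le k$ and $1\le j\le D$. Define

$$s_j=B^{D+1-j},\qquad\rho_j=D+1-j,\qquad\Theta_{i,j}=\sum_{l\le j}\xi_{i,l}\,s_l.$$

The number $\Theta_{i,j}$ is a multiple of $s_j$ and determines $\xi_{i,1},\dots,\xi_{i,j}$. For $j'>j$,

$$|\Theta_{i,j'}-\Theta_{i,j}|\le\frac{s_j}{8D}.\tag{17}$$

To each *label* $(i,j,\pm)$ assign the profile with

$$p_0=\frac{s_j}4\mp\rho_j\Theta_{i,j},\qquad p_i=\pm\rho_j,$$

and all other coordinates zero. These profiles are distinct, and the corresponding vectors $g$ are short. The *sample* of the label consists of $N^{D+1-j}$ independent uniform points with that profile.

Let $S^-$ be the union of all the samples. Let $S^+=S^-\cup\{x^*,\mathbf 1-x^*\}$, where $x^*$ is an independent uniform point of $X_0$. Note that $\mathbf 1-x^*$ is also uniform on $X_0$. By (17), the profile of every point of $S^-$ satisfies

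$$p_0+\sum_i\Theta_{i,D}\,p_i\ge1.\tag{18}$$

The center of the cube has profile $0$. It therefore lies in $\operatorname{conv}S^+$ but not in $\operatorname{conv}S^-$.

**Queries:** A query and the lexicographic rule together define a strict order on the cube. The vectors inducing this order form a nonempty open set. So we may replace each query, by a fixed rule, with an equivalent vector $w$ that has no ties and to which Theorem 4 applies. Fix a vector $\lambda$ for each such $w$, and write

$$\lambda\cdot g=\mu p_0+\sum_i\mu_ip_i.$$

We say that $w$ *unlocks* $(i,j)$ if $|\mu_i-\mu\Theta_{i,j}|<|\mu|s_j/2$. In that case $\Theta_{i,j}$ can be recovered from $w$ by rounding $\mu_i/\mu$. A query is *complete* if it unlocks $(i,D)$ for every $i$.

**Claim 7:** Suppose that $w$ does not unlock $(i,j)$. Let $g$ belong to a label $(i,j+1,\pm)$ if $j<D$, and let $g=0$ if $j=D$. Then one of the two labels $(i,j,\pm)$ has a vector $g'$ with $\lambda\cdot g'\le\lambda\cdot g$.

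***Proof***: Let $z=|\mu_i-\mu\Theta_{i,j}|\ge|\mu|s_j/2$. The better sign gives $\lambda\cdot g'=\mu s_j/4-\rho_jz$. In both cases, (17) yields

$$\lambda\cdot g-\lambda\cdot g'\ge z-\frac{|\mu|s_j}4-\frac{|\mu|s_j}8\ge0.\qquad■$$

Fix an algorithm making at most $Q\le kD/4$ calls, and fix its random bits. We run it first against an *ideal oracle*. A label $(i,j,\pm)$ is *exposed* if $j=1$ or if some query so far, including the current one, has unlocked $(i,j-1)$. The ideal oracle returns the best point in the samples of the exposed labels.

**Claim 8:** With probability $1-o(1)$, no query in the ideal run is complete.

***Proof***: Draw the samples in advance for every label and every possible value of its digits, and condition on them. The digits remain uniform.

An answer is determined by the query, the label $(i,j,\pm)$ of the answer, and $\Theta_{i,j}$. The last number is determined by the digit $\xi_{i,j}$ and, if $j>1$, the index of a query that has unlocked $(i,j-1)$. Given the earlier answers, the next answer thus has a description from a set of size $2kD\cdot Q\cdot G\le G^2$.

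A complete query determines all $kD$ digits, and is itself determined by the fewer than $Q$ descriptions preceding it. So a complete query occurs for at most $G^{2Q}\le G^{kD/2}$ of the $G^{kD}$ choices of digits. ■

**Claim 9:** With probability $1-o(1)$, the runs on $S^-$ and on $S^+$ both coincide with the ideal run.

***Proof***: Condition on the digits. Halfspaces cut out $2^{O(n^2)}$ different subsets of the cube. Hence, with probability $1-o(1)$, the following *net property* holds: the sample of each label $(i,j,\pm)$ meets every halfspace that has probability at least $n^3/N^{D+1-j}$ under the distribution of that label.

Consider a query $w$ of the ideal run and a label $(i,j+1,\pm)$ that is not exposed at that time. Let $g$ be its vector. The run so far has not consulted its sample, so we may condition on the run without changing the distribution of this sample. Since $w$ does not unlock $(i,j)$, Claim 7 supplies a vector $g'$. Let $\tau^*$ be the least number with

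$$P_{g'}(w\cdot x\le\tau^*)\ge n^3/N^{D+1-j}.$$

Under the net property, $S^-$ contains a point of value at most $\tau^*$.

No point of $X_g$ has value exactly $\tau^*$, because there are no ties. Using $\lambda\cdot g'\le\lambda\cdot g$ and applying (3) just below $\tau^*$, we obtain

$$P_g(w\cdot x\le\tau^*)\le\frac{n^{C_1+3}}{N^{D+1-j}}+e^{-\varepsilon n}.$$

The unexposed sample has $N^{D-j}$ points. The probability that one of them has value at most $\tau^*$ is thus at most $n^{-5}+e^{-\varepsilon n/2}$.

The same argument with $j=D$ applies to each of $x^*$ and $\mathbf 1-x^*$, whenever $w$ is not complete. There are at most $Q(2kD+2)\le n^4$ events in all. By the union bound and Claim 8, with probability $1-o(1)$ every query of the ideal run has its optimum over $S^+$ in an exposed sample. All three oracles then give the same answers. ■

The bounds in Claims 8 and 9 are uniform in the random bits. Therefore **no randomized algorithm distinguishes $S^-$ from $S^+$ with at most $kD/4$ calls.**

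***Proof of Theorem 1***: Let $n=\lfloor m/2\rfloor$. Choose $D=\Theta(\ell/\log m)$ so that $1\le D\le\varepsilon'n/\log n$ and $3R_0\le2^\ell$. This is possible when $C$ is large.

To obtain positive weights, replace each coordinate $e$ by two elements $e^+$ and $e^-$. A solution contains $e^+$ if $x_e=1$ and contains $e^-$ otherwise. If $m$ is odd, add an unused element with unit weights. A query on the new elements is equivalent to a query on $x$.

Give $e^\pm$ the integer weight $R_i(2\pm A_{ie})\in[R_i,3R_i]$ in row $i$. Row $0$ is the cost and the other rows are the delays, which are at most $3n^5\le m^5$. A solution with profile $p$ has total weight $2nR_i+2p_i$ in row $i$. Set $r_i=2nR_i$ and $v=2nR_0$.

Both relaxations are feasible, since we may average two points with labels $(1,1,+)$ and $(1,1,-)$. For $S^+$, the solution $x^*$ is feasible and has cost $v$. For $S^-$, a feasible fractional solution has $p_i\le0$ for all $i\ge1$. Since $\Theta_{i,D}\ge0$, (18) gives $p_0\ge1$, and the cost exceeds $v+1$. Hence more than $kD/4$ calls are needed. ■

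***Proof of Theorem 2***: Take $n=m$, $k=\Theta(n/\log^2n)$ and $D=\Theta(n/\log n)$. Membership of the center distinguishes $S^+$ from $S^-$, which proves the first statement.

For the second, run a decomposition algorithm on an arbitrary family, stopping it if it exceeds its bound on the number of calls. If it outputs a convex combination equal to the center, reduce this to at most $m+1$ points. Verify each point $x$ by the query $w=\mathbf 1-2x$, and accept if all of them belong to the family. This decides membership with $m+1$ additional calls. ■

## VII. Summary

We have determined the oracle complexity of RELAX-MCRT($k$) within a factor $O(\log m)$ for polynomially bounded integer delays and $\ell$-bit costs, in the range $k\le m/(C\log^2m)$ and $\max\{k,C\}\log m\le\ell\le m$. In this range, the center of gravity method on the multipliers is nearly optimal among all algorithms, including those that query weights unrelated to the Lagrangian. For real data and each fixed $k$, the complexity lies between $\Omega(m/\log m)$ and $O(m)$. Testing whether a 0–1 polytope contains the center of the cube has quadratic oracle complexity up to logarithmic factors.

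The lower bounds concern algorithms that see the family only through the oracle. They do not apply to algorithms that use the structure of an explicit network. For real data and growing $k\le m/(C\log^2m)$, the gap between $\Omega(km/\log m)$ and $O(k^2m)$ remains open.

## References

[1] A. Basu and T. Oertel, "Centerpoints: A Link between Optimization and Convex Geometry," *SIAM Journal on Optimization*, vol. 27, 2017.

[2] D. Blokh and G. Gutin, "An Approximation Algorithm for Combinatorial Optimization Problems with Two Parameters," *Australasian Journal of Combinatorics*, vol. 14, 1996, pp. 157–164.

[3] G. Braun, C. Guzmán and S. Pokutta, "Lower Bounds on the Oracle Complexity of Nonsmooth Convex Optimization via Information Theory," *IEEE Trans. on Information Theory*, vol. 63, 2017.

[4] S. Bubeck, *Convex Optimization: Algorithms and Complexity*, arXiv:1405.4980.

[5] D. Dadush, Z. K. Koh, B. Natura and L. A. Végh, "An Accelerated Newton–Dinkelbach Method and Its Application to Two Variables per Inequality Systems," arXiv:2004.08634.

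[6] J. Ginibre, "General Formulation of Griffiths' Inequalities," *Communications in Mathematical Physics*, vol. 16, 1970.

[7] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[8] G. Handler and I. Zang, "A Dual Algorithm for the Constrained Shortest Path Problem," *Networks*, vol. 10, 1980, pp. 293–310.

[9] R. Hoberg and T. Rothvoss, "A Fourier-Analytic Approach for the Discrepancy of Random Set Systems," in *SODA*, 2019.

[10] A. Jüttner, "On Resource Constrained Optimization Problems," in *4th Japanese-Hungarian Symposium on Discrete Mathematics and Its Applications*, 2005.

[11] A. Jüttner, B. Szviatovszki, I. Mécs and Z. Rajkó, "Lagrange Relaxation Based Method for the QoS Routing Problem," in *IEEE INFOCOM*, 2001, pp. 859–868.

[12] P. Klein and N. E. Young, "On the Number of Iterations for Dantzig-Wolfe Optimization and Packing-Covering Approximation Algorithms," arXiv:cs/0205046.

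[13] G. Lan, "The Complexity of Large-scale Convex Programming under a Linear Optimization Oracle," arXiv:1309.5550.

[14] N. Megiddo, "Combinatorial Optimization with Rational Objective Functions," *Mathematics of Operations Research*, vol. 4, 1979, pp. 414–424.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] L. H. Ozarow and A. D. Wyner, "Wire-Tap Channel II," *AT&T Bell Laboratories Technical Journal*, vol. 63, 1984.

[17] A. Prékopa, "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, vol. 34, 1973.

[18] R. Vershynin, *High-Dimensional Probability*, first edition, Cambridge University Press, 2018.

[19] Y. Xiao, K. Thulasiraman, G. Xue and A. Jüttner, "The Constrained Shortest Path Problem: Algorithmic Approaches and an Algebraic Study with Generalization," *AKCE International Journal of Graphs and Combinatorics*, vol. 2, 2005.
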